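# Inference for Multiplicative Models of Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Wexler and Meek bounded the cost of inference in a multiplicative model by the size of certain closures of its clauses. This paper replaces that parameter by the rank of the distribution itself along a given tree. The rank does not depend on the representation, and it is a lower bound on the size of every sum-product circuit structured by the tree. For log-linear models with rational weights and clauses of any length, inference to any precision is shown to take time polynomial in the rank. For nonzero rational parameters, exact inference is polynomial in the rank when the clauses have bounded length, and weaker bounds are proved for long clauses. The rank is at most quadratic in the closure size and in the ps-width. It can be exponentially smaller than both, even when these are minimized over all conjunctive representations.

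## 1 Introduction

The cost of exact inference is traditionally measured by tree-width, which ignores regularities inside the factors of a model. Wexler and Meek [15] captured such regularities by multiplicative models, in which each clause contributes a parameter whenever it holds. Their bound for variable elimination is the maximum of $|S^-(W)|\cdot diam(S^-(W))$ over the nodes $W$ of a tree decomposition. Here $S^-(W)$ is the closure under conjunction of the clauses restricted to $W$. They proposed the minimum over all representations as the complexity of a problem, although their algorithm pays for the representation it is given.

Later work found other parameters. Sæther, Telle and Vatshelle (2015) [12] count models in time polynomial in the ps-width of a given decomposition. Capelli et al. (2026) [5] compile formulas into tree decision diagrams, with a guarantee that depends on the width of subformulas. Novikov et al. (2014) [11] applied tensor trains to Markov random fields, using the fact that the energy has low rank. De Colnet and Szeider (2026) [7] use tree tensor networks as a canonical language for Boolean functions.

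Inference is easy once such a compiled form is available. The difficulty is in finding it. Multiplying the clauses one at a time can produce large intermediate results even when the final result is small, and de Colnet and Mengel [6] proved that this is unavoidable for some CNF formulas.

In this paper we show that, for large classes of models without zero parameters, it suffices that the *final* result is small. Let $r$ be the rank of the distribution along a given tree, let $N$ be the input size, and let $m$ be the number of clauses. Theorem 1 gives the following bounds.

| Parameters | Clause length | Answer | Time |
|---|---|---|---|
| $e^{\lambda}$ with $\lambda$ rational | any | relative error $2^{-b}$ | $(Nrb)^{O(1)}$ |
| powers of one rational number | any | exact | $N^{O(1)}r^{O(\log r)}$ |
| nonzero rational | at most $d$ | exact | $(Nr)^{O(2^d)}$ |
| nonzero rational, bounded domains | any | exact | $(Nr)^{2^{O(\sqrt{\log m})}}$ |

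Nothing is assumed about the graph of the model or about partial products of its clauses. We are not aware of an earlier guarantee of this kind.

The proofs rest on two ideas. First, low rank of the distribution forces low rank of the powers of its energy. Second, a proposed compiled form can be checked against a model without performing inference in the model.

Several tools are borrowed. Tensor trees, and the practice of recompressing them after each arithmetic operation, are standard [10]. Algorithm 1 adapts the learning algorithms for multiplicity automata of Beimel et al. (2000) [2] and Habrard and Oncina (2006) [9]. Algorithm 3 uses the alternating products familiar from the Hammersley–Clifford theorem [3], and its branches are counted as in Ehrenfeucht and Haussler (1989) [8]. The closest earlier work we know to Lemma 4 is that of Alon and Solymosi [1], on ranks of matrices with entries in a multiplicative group.

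## 2 Multiplicative models and their rank

Let $X=\{X_1,\dots,X_n\}$, $n\ge2$, be variables whose domains are linearly ordered and have size at most $q$. A *clause* $s$ is a conjunction of conditions $X_i\in H_i$ on distinct variables, where each $H_i$ is a nonempty proper subset of the domain. We write $[s]$ for its indicator function. Such clauses express full tables, log-linear models and decision trees. Some restriction on clauses is needed, since a single arbitrary propositional formula already makes inference #P-hard. Logarithms written $\log$ are binary.

**Definition 1 (Multiplicative model [15])** *A multiplicative model is a list $S$ of $m$ clauses with parameters $\gamma_s$. It defines*
$$\psi(x)=\prod_{s\in S:\ [s](x)=1}\gamma_s .$$
*Its arity $d$ is the largest number of variables in a clause.*

The clauses of all factors are collected in $S$, and we assume $m\geq2$. Inference is the computation of $Z(e)=\sum_x[e](x)\psi(x)$ for a given clause $e$. Marginal and conditional probabilities are ratios of such sums.

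A *variable tree* $\tau$ is a rooted binary tree whose leaves are the variables. We write $X_u$ for the variables below a node $u$, and $x_u$ for an assignment to them.

**Definition 2 (Rank)** *For a function $F$ of $X$ and a node $u$, arrange the values of $F$ in a matrix whose rows are the assignments to $X_u$ and whose columns are the assignments to $X\setminus X_u$. The largest rank of these matrices is denoted $\operatorname{rank}_\tau F$.*

Products and powers of functions are always pointwise. Rank is subadditive and submultiplicative.

**Example 1** *For binary variables let $\psi(x)=\exp\big((\sum_i x_i)^2\big)$. This is a model of arity two on the complete graph. A row of any of its matrices depends only on the number of ones in $x_u$, so the rank is at most $n+1$ on every tree.*

### 2.1 Log-linear models

Suppose that $\gamma_s=g^{a_s}$ for a common base $g$. Then $\psi=g^A$, where
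$$A=\sum_{s\in S}a_s[s]$$
is the *energy*. We consider two cases.

- In a *rational log-linear model*, $g=e$ and the $a_s$ are rational numbers written in binary.
- In a *power model*, $g\notin\{0,1,-1\}$ is a given rational number and the $a_s$ are integers.

The size $N$ of a model is the length of its description, with the domains listed. In these two cases we add $\Lambda=\lceil\sum_s|a_s|\rceil$ to it. This accounts for the number of digits that the parameters $\gamma_s$ themselves occupy.

### 2.2 Tensor trees

**Definition 3 (Tensor tree)** *A tensor tree of width $w$ on $\tau$ assigns to each node $u$ a row vector $h_u(x_u)$ of length at most $w$. At a leaf, $h_u$ is given by a table. At a node with children $v,v'$, it is a given bilinear function of $h_v$ and $h_{v'}$. At the root it has length one and is the function represented.*

The represented function is linear in each $h_u(x_u)$, so the width is at least the rank. A smooth sum-product circuit whose products split their variables according to $\tau$ is a tensor tree, with one coordinate of $h_u$ for each gate of scope $X_u$. Hence the rank is a lower bound on the size of every such circuit, even with negative weights.

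We use the following standard operations [10].

- A clause has a tensor tree of width one.
- Direct sums and Kronecker products give the sum and the product of two tensor trees. The widths add and multiply, respectively. In particular, $A$ has width at most $m$.
- A variable is fixed by making its leaf table constant.
- The sum of the function over a *box*, meaning a product of subsets of the domains, is obtained by summing the leaf tables and evaluating upwards.
- A point of a box at which a tensor tree $T$ is nonzero can be found, if there is one. Sum $T^2$ over the box, and fix the variables one at a time so that the sum stays positive.

For rational coefficients each operation takes polynomially many bit operations, since an evaluation is a sum of products of one coefficient per node.

## 3 Inference for models of low rank

Our aim is to build a tensor tree for $\psi$. The basic operation reconstructs a rational-valued function $F$ from its values and a *test*. Given a tensor tree $Q$, a test either confirms that $Q=F$ or returns a *counterexample*, that is, a point $x$ with $Q(x)\ne F(x)$.

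For every non-root node $u$ we keep a list $I_u$ of assignments to $X_u$ and an equally long list $J_u$ of assignments to $X\setminus X_u$. The submatrix $M_u=F[I_u,J_u]$ is kept invertible. At the root, $J_u$ consists of the empty assignment.

These lists define a tensor tree. At a leaf, $h_u(x_u)=F[x_u,J_u]$. At a node $u$ with children $v,w$,
$$h_u(x_u)_y=\sum_{i\in I_v}\sum_{j\in I_w}c_v(x_v)_i\,c_w(x_w)_j\,F(i,j,y)\qquad(y\in J_u),\tag{1}$$
where $c_v=h_vM_v^{-1}$ and $c_w=h_wM_w^{-1}$.

> **Algorithm 1: Learn$(F)$**
>
> 1. Start with empty lists at all non-root nodes.
> 2. Let $Q$ be the tensor tree defined by the lists. If the test confirms $Q=F$, return $Q$.
> 3. Otherwise let $x$ be the counterexample. Choose a lowest node $u$, and $y\in J_u$, with $h_u(x_u)_y\ne F(x_u,y)$. Let $v,w$ be the children of $u$.
> 4. If $F(x_v,x_w,y)\ne\sum_i c_v(x_v)_iF(i,x_w,y)$, append $x_v$ to $I_v$ and $(x_w,y)$ to $J_v$.
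> 5. Otherwise choose $i\in I_v$ with $F(i,x_w,y)\ne\sum_jc_w(x_w)_jF(i,j,y)$. Append $x_w$ to $I_w$ and $(i,y)$ to $J_w$.
> 6. Go to Line 2.

When $F$ is already given by a tensor tree, a test is obtained by searching for a nonzero value of $F-Q$. We call this use of the algorithm Reduce$(F)$.

The second algorithm handles the models of Section 2.1. It never forms a partial product of the factors of $\psi$.

> **Algorithm 2: Compilation from the energy**
>
> 1. For a rational log-linear model and a precision $b\ge1$, let $K=6\Lambda+b$ and $p(t)=\sum_{j\le K}t^j/j!$.
> 2. For a power model, let $K=2\Lambda$. Let $p$ be the polynomial of degree at most $K$ with $p(k)=g^k$ for all integers $|k|\le\Lambda$.
> 3. Put $F_0=1$. For $j=1,\dots,K$, put $F_j=\text{Reduce}(F_{j-1}\cdot A)$.
> 4. Return $\sum_jp_jF_j$, where the $p_j$ are the coefficients of $p$.

For arbitrary nonzero rational parameters we run Learn$(\psi)$, and the third algorithm supplies the test. A *state* of this algorithm consists of a set $Y$ of variables, a nonempty box $B=\prod_{V\in Y}B_V$, and two disjoint sets $C^+,C^-$ of assignments to $X\setminus Y$. For a function $G$ and $z\in B$ put
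$$G^\pm(z)=\prod_{c\in C^\pm}G(c,z).$$

With each state we keep the function $R=\psi^+/\psi^-$ on $B$, written as a constant times a multiplicative model. Clauses that are false throughout $B$ are dropped, and those that are true throughout $B$ are absorbed in the constant. Let $\mu$ be the number of remaining clauses. Such a clause *involves* $V$ if its condition on $V$ excludes some value of $B_V$.

Initially $Y=X$, the box is the whole domain, $C^+$ contains only the empty assignment, and $C^-$ is empty. Thus $R=\psi$. To *inspect* $z$ means to compare $Q(c,z)$ with $\psi(c,z)$ for all $c\in C^+\cup C^-$, and to end the whole test with a counterexample if they differ somewhere.

> **Algorithm 3: Testing $Q=\psi$ from a given state**
>
> 1. *Leaf.* If $\mu=0$, then $R$ is a constant $\kappa$. Search $B$ for a point $z$ with $Q^+(z)\ne\kappa Q^-(z)$, inspect it if it exists, and return.
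> 2. *Split* (used only when a threshold $\theta\ge2$ is specified). If some value $a\in B_V$ is excluded by at least $\mu/(q\theta)$ clauses, recurse with $B_V$ replaced by $\{a\}$, recurse with $B_V$ replaced by $B_V\setminus\{a\}$, and return.
> 3. *Divide.* Inspect the least point of $B$. Then, for each $V\in Y$ and each $a\in B_V$ other than $a_0=\min B_V$, recurse on $Y\setminus\{V\}$ with
> $$C^+_{\rm new}=(C^+\times\{a\})\cup(C^-\times\{a_0\}),\qquad C^-_{\rm new}=(C^+\times\{a_0\})\cup(C^-\times\{a\}).$$
>
> If the initial call returns without a counterexample, confirm $Q=\psi$.

Both boxes in Line 2 are nonempty, because some clause that is satisfiable in $B$ excludes $a$. In Line 3 the new ratio is $R(a,\cdot)/R(a_0,\cdot)$. The clauses that do not involve $V$ cancel. A clause $(V\in H)\wedge s'$ with parameter $\gamma$ becomes $s'$ with parameter $\gamma^{[a\in H]-[a_0\in H]}$.

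### 3.1 Correctness of the procedures

**Lemma 1** *Let $\operatorname{rank}_\tau F\le\rho$, where $\rho\ge1$, and let the values of $F$ have at most $\ell$ bits. Algorithm 1 returns a tensor tree for $F$ after at most $2n\rho$ tests. Every tensor tree it builds has width at most $\rho$ and coefficients of $(\rho\ell)^{O(1)}$ bits. Apart from the tests, it uses polynomially many evaluations of $F$ and time polynomial in $n,q,\rho,\ell$.*

*Proof.* The root satisfies the condition in Line 3 and no leaf does. So $u$ exists and is internal. By its choice,
$$h_v(x_v)=F[x_v,J_v],\qquad h_w(x_w)=F[x_w,J_w].$$
If equality held in Line 4, and in Line 5 for every $i$, then substitution and Eq. 1 would give $h_u(x_u)_y=F(x_u,y)$. Hence one of the two lines applies.

In Line 4 the difference between the two sides is
$$F(x_v,x_w,y)-F[x_v,J_v]\,M_v^{-1}\,F[I_v,(x_w,y)].$$
This is the Schur complement of $M_v$ in the enlarged matrix, which is therefore invertible. The same argument applies to $M_w$ in Line 5.

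Thus every counterexample enlarges one of $2n-2$ invertible matrices, each of order at most $\rho$. The coefficients in Eq. 1 are computed afresh from values of $F$ and the inverses of these matrices. Cramer's rule bounds their length. ∎

In particular, the size of the output of Reduce depends on the function and not on the tensor tree supplied for it. Coefficient lengths therefore do not compound in Algorithm 2.

Algorithm 2 returns $p(A)$, and $|A|\le\Lambda$. For a power model this equals $\psi$. For a rational log-linear model, Taylor's theorem and $K+1\ge2e\Lambda$ give
$$\left|\frac{p(A(x))}{\psi(x)}-1\right|\le e^{2\Lambda}\frac{\Lambda^{K+1}}{(K+1)!}\le e^{2\Lambda}\Big(\frac{e\Lambda}{K+1}\Big)^{K+1}\le2^{3\Lambda-K}\le2^{-b}\tag{2}$$
for every $x$.

**Lemma 2** *If all parameters are nonzero, then Algorithm 3 is a correct test for every tensor tree $Q$, including one that has zeros.*

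*Proof.* Every recursive step decreases $\sum_{V\in Y}|B_V|$, so the algorithm terminates. Any point it reports has been verified to be a counterexample.

Suppose $Q\ne\psi$. Let $x^*$ be a counterexample that is minimal in the coordinatewise order. In a given state write $x^*=(c^*,z^*)$, where $z^*$ is the part on $Y$. Call the state *good* if $z^*\in B$, $c^*\in C^+$, and every other member of $C^+\cup C^-$ is strictly below $c^*$ in the coordinatewise order.

The initial state is good, and one child of a good split is good. Consider a division in a good state. If $z^*$ is the least point of $B$, the inspection finds a counterexample. Otherwise $z^*$ gives some variable $V$ a value $a>a_0$, and the child for $V$ and $a$ is good. So, unless it has already found a counterexample, the algorithm reaches a good leaf.

At that leaf, minimality gives $Q(c,z^*)=\psi(c,z^*)\ne0$ for every $c\ne c^*$ in $C^+\cup C^-$. Consequently
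$$\frac{Q^+(z^*)}{Q^-(z^*)}=\kappa\,\frac{Q(x^*)}{\psi(x^*)}\ne\kappa ,$$
and the search finds some point $z$. Since $\psi^+(z)=\kappa\psi^-(z)$, the functions $Q$ and $\psi$ differ at one of the points inspected for $z$. ∎

### 3.2 Evidence and zero parameters

Evidence is a box, so $Z(e)$ is obtained by one pass over the compiled tree. The error in Eq. 2 is relative and holds at every point. Hence $Z(e)$ has relative error at most $2^{-b}$, and conditional probabilities have relative error $O(2^{-b})$, however unlikely the evidence is.

Zero parameters are a different matter. Take a 3-CNF formula with at most one satisfying assignment, and give the negation of each of its disjunctions the parameter $0$. The resulting model has arity three and rank at most one on every tree. Its total weight tells whether the formula is satisfiable. Valiant and Vazirani [13] showed that a polynomial algorithm for this promise problem implies NP = RP. So, unless NP = RP, no bound polynomial in the rank can cover zero parameters, even at arity three.

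### 3.3 Complexity of inference

**Theorem 1** *Let a multiplicative model of size $N$ and a variable tree $\tau$ be given, and let $r=\operatorname{rank}_\tau\psi$. A deterministic algorithm that does not know $r$ builds a rational tensor tree $Q$ within the following numbers of bit operations.*

*(a) For a rational log-linear model, $|Q/\psi-1|\le2^{-b}$ everywhere, in time $(Nrb)^{O(1)}$.*

*(b) For a power model, $Q=\psi$, in time $N^{O(1)}r^{O(\log r)}$.*

*(c) For nonzero rational parameters and arity $d$, $Q=\psi$, in time $(Nr)^{O(2^d)}$.*

*(d) For nonzero rational parameters and any arity, $Q=\psi$, in time $(Nr)^{q\,2^{O(\sqrt{\log m})}}$.*

*The same bounds hold for computing any $Z(e)$, with relative error $2^{-b}$ in (a) and exactly in the other cases.*

Only the running times remain to be proved.

#### 3.3.1 Ranks of powers of the energy

Choose a positive integer $L$ such that $E=LA$ is integer-valued, with $L=1$ for a power model. For an indeterminate $t$, let $r^*$ be the rank of $t^E$ on $\tau$ over the field $\mathbb Q(t)$. Substituting a nonzero number for $t$ cannot increase the rank.

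**Lemma 3** *For every $j\geq 0$, $\operatorname{rank}_\tau A^j\le(j+1)r^*$.*

*Proof.* For real $\beta\neq0$,
$$\Big(\frac{e^{\beta A}-1}{\beta}\Big)^j=\beta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji e^{i\beta A}.$$
Each $e^{i\beta A}$ is $t^E$ at $t=e^{i\beta/L}$, so the right side has rank at most $(j+1)r^*$. The left side tends to $A^j$ as $\beta\to0$. Minors that vanish for all $\beta\ne0$ also vanish in the limit. ∎

The rank $r$ concerns a single value of $t$, whereas $r^*$ concerns all values. The next lemma connects them.

**Lemma 4** *For a rational log-linear model, $r^*=r$. For a power model, $r^*<2r^{4\log r+3}$.*

*Proof.* The minors of the matrices of $t^E$ are Laurent polynomials with integer coefficients. In the first case $\psi$ is obtained by substituting $t=e^{1/L}$. This number is transcendental, since $e$ is, so no nonzero minor vanishes at it.

In the second case put $j=\lceil4\log r\rceil+2$ and $D=2r^j$. Suppose that some $D\times D$ submatrix $M(t)$ of one of the matrices of $t^E$ is nonsingular. Multiply its determinant by a power of $t$ to obtain $f\in\mathbb Z[t]$ with $f(0)\ne0$. The determinant is a signed sum of $D!$ monomials, so every coefficient of $f$ has absolute value at most $D^D$.

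For $1\le i\le j$, the matrix $M(g^i)$ is a submatrix of the corresponding matrix of $\psi^i$. Its rank is therefore at most $r^i\le D/2$. After a constant invertible change of columns, $D/2$ columns of $M(t)$ vanish at $g^i$. Hence $g^i$ is a root of $f$ of multiplicity at least $D/2$.

Write $g=a/c$ in lowest terms. The numbers $g,\dots,g^j$ are distinct, so
$$\prod_{i=1}^j(c^it-a^i)^{D/2}$$
divides $f$ in $\mathbb Q[t]$. This product is primitive, so by Gauss's lemma it divides $f$ in $\mathbb Z[t]$.

Put $k=Dj(j+1)/4$. Then $a^k$ divides the constant coefficient of $f$, and $c^k$ divides its leading coefficient. Both coefficients are nonzero, and $\max(|a|,|c|)\ge2$. Therefore $2^k\le D^D$, that is,
$$j(j+1)/4\le\log D=1+j\log r .$$
But $j+1\ge4\log r+3$ and $j\ge2$, so the left side is at least $j\log r+3/2$. This contradiction shows that $r^*<D\le2r^{4\log r+3}$. ∎

*Proof of Theorem 1(a) and (b).* The values of $A^j$ have $jN^{O(1)}$ bits. By Lemmas 1 and 3, $F_j$ has width at most $(j+1)r^*$ and a description of length $(NKr^*)^{O(1)}$. Multiplication by $A$ increases the width by a factor of at most $m$. So Algorithm 2 takes time $(NKr^*)^{O(1)}$. We have $K=O(N+b)$ in (a) and $K=O(N)$ in (b), and Lemma 4 bounds $r^*$. ∎

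#### 3.3.2 Cost of the test

*Proof of Theorem 1(c) and (d).* The values of $\psi$ have $O(N)$ bits and are easy to compute. By Lemma 1, it suffices to bound the cost of Algorithm 3 on a tensor tree $Q$ of width at most $r$ with coefficients of polynomial length.

After $k$ divisions, $|C^\pm|\le2^k$. The functions $Q^\pm$ then have tensor trees of width at most $r^{2^k}$. Thus a call costs $(Nr)^{O(2^k)}$, not counting its recursive calls.

For (c), omit the splits. A clause that survives a division loses one of the variables it involves, so no branch has more than $d$ divisions. Each call has at most $nq$ children. There are $(nq)^{O(d)}$ calls, and the bound follows.

For (d), take $\theta=2^{\lceil\sqrt{\log m}\rceil}$. The number $\mu$ never increases along a branch. When a division occurs, every value is excluded by fewer than $\mu/(q\theta)$ clauses. Every variable is then involved in fewer than $\mu/\theta$ clauses, and only these can survive a division on it. A branch therefore has at most $\sqrt{\log m}+1$ divisions.

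Passing to the first child of a split multiplies $\mu$ by at most $1-1/(q\theta)$. This happens at most $q\theta\ln m+1$ times on a branch. All remaining steps go to the second child of a split.

A branch has length at most $nq$. A call is determined by its depth, together with the positions and choices of the $O(q\theta\log m)$ steps that are divisions or go to a first child. So there are $(nq)^{O(q\theta\log m)}$ calls, each of cost $(Nr)^{O(2^{\sqrt{\log m}})}$. This gives (d). ∎

### 3.4 Benefits of the rank bound

By Section 2.2, the bounds in (a), and in (c) for fixed $d$, are polynomial in the input size and the size of the smallest circuit for $\psi$ structured by $\tau$. This holds on every instance. We now compare the rank with the earlier parameters directly.

Join two variables when they occur in a common clause. For a tree decomposition of this graph, let the *closure size* $c$ be the largest $|S^-(W)|$, counting the empty conjunction. This is the parameter of [15] without the diameter factor.

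A branch decomposition in the sense of [12] is a binary tree whose leaves are the variables and the clauses. Each of its edges splits the variables into $Y,\bar Y$ and the clauses into $S_Y,S_{\bar Y}$. Its *ps-width* is at most $w$ if, at every edge, the assignments to $Y$ falsify at most $w$ different subsets of $S_{\bar Y}$, and the same holds with the sides exchanged.

**Proposition 1** *A tree decomposition of closure size $c$ yields a variable tree with $r\le c^2$. A branch decomposition of ps-width $w$ yields one with $r\le w^2$. Both bounds hold for all values of the parameters.*

*Proof.* Root the tree decomposition, and assign each variable to the highest node whose bag contains it. At each node join, one at a time, the variable trees built for its children and the variables assigned to it. For every resulting set $X_u$ there is a bag $U$ such that $X_u\setminus U$ is a union of components of the graph with $U$ removed.

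The variables of a clause that lie outside $U$ are therefore all in $X_u$ or all outside $X_u$. Divide the clauses into two groups accordingly. In each group expand $\prod_s(1+(\gamma_s-1)[s])$, and collect the terms by the conjunction they impose on $U$. This gives
$$\psi=\Big(\sum_\sigma[\sigma]f_\sigma\Big)\Big(\sum_{\sigma'}[\sigma']f'_{\sigma'}\Big),$$
where $\sigma,\sigma'$ range over the closure at $U$, each $f_\sigma$ depends only on $X_u$, and each $f'_{\sigma'}$ depends only on $X\setminus X_u$. Each of the at most $c^2$ products has rank at most one at $u$.

For the second bound, delete the clause leaves and suppress nodes with a single child. At any edge, fixing the two falsified subsets selects a submatrix on which $\psi$ is a function of $Y$ times a function of $\bar Y$. At most $w^2$ such submatrices partition the matrix. ∎

Setting parameters to one shows that these bounds also hold for partial products. So multiplying the factors one at a time and applying Reduce takes time polynomial in $N$ and $c$, or in $N$ and $w$, for all rational parameters. The gain of Theorem 1 is that $r$ can be much smaller.

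**Proposition 2** *The function of Example 1 has rank at most $n+1$. Every multiplicative model for it in the sense of Definition 1, of any size, has closure size at least $2^{n/2}$ and ps-width at least $2^{n/6}$ on every decomposition.*

*Proof.* Call a partition of $\{0,1\}^k$ *tight* if every edge of the cube has an endpoint whose class is constant in the direction of that edge. Let $\pi(x)$ be the number of coordinates that are constant on the class of $x$. In a tight partition the mean of $\pi$ is at least $k/2$. By convexity, the number of classes is
$$\sum_x\frac1{|\mathrm{class}(x)|}\ge\sum_x2^{\pi(x)-k}\ge2^{k/2}.$$

On any square of the cube, in directions $i$ and $j$, the cross ratio $\psi_{00}\psi_{11}/(\psi_{01}\psi_{10})$ equals $e^2$. A clause that omits $X_i$ or $X_j$ contributes $1$ to this ratio. Hence some clause contains both variables and is true at a corner of the square.

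In particular the graph is complete, so some bag contains all the variables. Partition the cube by the conjunction of the clauses true at each point. Flipping $X_i$ always changes $\psi$, so every edge in direction $i$ has an endpoint satisfying a clause that contains $X_i$. The partition is tight, and $c\ge2^{n/2}$.

In a branch decomposition choose an edge with $|Y|,|\bar Y|\ge n/3$. Partition the assignments to each side by the clauses of the other side that they falsify. Suppose neither partition is tight. An offending cube edge from each side, in directions $i$ and $j$, gives a square. Take a clause $s$ that contains $X_i$ and $X_j$ and is true at a corner of this square. By symmetry assume $s\in S_{\bar Y}$. One endpoint of the edge in the cube of $Y$ does not falsify $s$, and so no member of its class does. That class is constant in direction $i$, a contradiction. One of the partitions is therefore tight, and $w\ge2^{n/6}$. ∎

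Example 1 is easy by hand once its symmetry is noticed. Theorem 1 obtains the saving from any rational log-linear representation of it, without looking for a symmetry. The same theorem covers $\psi=e^f$ for a Boolean function $f$ given by a decision tree, where the rank is at most the number of leaves. For such functions ordered decision diagrams can be exponentially large in every order, as the indirect storage access function shows [14].

The results have three limits. As in [15] and [12], the decomposition is part of the input, and we make no claim to subsume methods that do not follow a single variable tree, such as that of [4]. We have not optimized the polynomial exponents, so elimination may be faster when the closures are already small. Finally, for long clauses with arbitrary nonzero rational parameters, part (d) gives only time $2^{N^{o(1)}}$ at polynomial rank and bounded domains. Whether that case is polynomial remains open.
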